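# How Much Can Abduction Gain over In-Distribution Interventions? A Sharp Answer for Gaussian Additive Noise Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Root cause diagnosis asks what a target node would have done had a suspect node been repaired. Nagalapatti et al. (2025) answer by resampling the exogenous noise, because a fitted model cannot be trusted to recover it from an anomalous sample. We determine how much any estimator can gain over this approach, for Gaussian additive noise models, one anomalous sample and worst-case squared error.

Let the root cause have $n$ descendants, whose fitted mechanisms have average squared sup-norm error at most $n^{-\gamma}$ times the noise variance. Let $h$ express the repaired target as a function of the noise. If $\gamma<1/k$, then for *every* fitted model on *every* acyclic graph, the minimax risk is at least the variance of the Hermite components of $h$ of degree at most $k$, up to $o(\operatorname{Var}h)$. If $\gamma>1/k$, there is a degree-$k$ model on which the ordinary counterfactual estimate has vanishing relative error. Consequently, the largest possible gain over the interventional mean, in units of $\mathbb E\|\nabla h\|^2$, converges to $1/\lceil1/\gamma\rceil$ whenever $1/\gamma$ is not an integer.

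## 1 Introduction

A fault in one service of a large system can make many downstream metrics anomalous. To confirm a suspected root cause, one checks the **fix condition**: would repairing that node have restored the target? This is usually answered with a structural causal model (SCM) fitted to normal traffic.

There are two standard ways to use the fitted model.

1. **Counterfactuals** recover each node's noise from the anomalous sample, a step called abduction, and replay it after the repair.
2. **Interventions** discard the observed noise and draw it afresh.

Nagalapatti et al. (2025) build their method, IDI, on the second option. On chains, they bound the counterfactual error by a distribution-shift term and the interventional error by the noise standard deviations, in addition to in-distribution terms. They list the resulting noise floor as a limitation, since counterfactuals become exact as the fit improves.

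These are upper bounds for two particular estimators. They leave open how well a model must extrapolate before *some* estimator can go below the floor. One might expect an error well below the noise level at each node to suffice.

We show that, under Gaussian noise, the error must be polynomially small in the number of nodes, and that the best achievable gain rises in steps. The table gives the limit as $n\to\infty$ of the largest reduction in worst-case squared error, over all models and estimators. The unit is $\mathbb E\|\nabla h\|^2$, the Poincaré bound on the interventional error.

| Error $n^{-\gamma}$ per mechanism | $\gamma>1$ | $\frac12<\gamma<1$ | $\frac13<\gamma<\frac12$ | $\frac14<\gamma<\frac13$ | $\gamma\downarrow0$ |
|---|---|---|---|---|---|
| Largest gain | $1$ | $1/2$ | $1/3$ | $1/4$ | $0$ |

The main work is the lower bound. Given any polynomial of degree $k$ in $n$ Gaussian variables, we construct a random shift of squared length $n^{1-1/k+\eta}$, for any fixed $\eta>0$, after which the polynomial's original value cannot be predicted. The exponent $1-1/k$ is optimal.

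## 2 Related Work

**Counterfactuals under imperfect models.** Budhathoki et al. (2022) attribute anomalies through abduction. Nagalapatti et al. (2025), the closest work, identify extrapolation as its weak point. Karimi et al. (2020) show that recourse cannot in general be guaranteed without the true mechanisms, and also turn to interventional quantities. Balestriero et al. (2026) give a minimax bound that comes from an unidentified coupling of potential outcomes. In our setting additivity fixes the coupling, and the average mechanism error tends to zero.

**Functionals in the Gaussian shift model.** Our problem reduces to predicting $h(\epsilon)$ from $\epsilon+\theta$, with $\theta$ in a ball. The linear case is the bounded normal mean problem (Bickel, 1981). For $h=\|\epsilon\|^2$, the scale $\|\theta\|^2\asymp\sqrt n$ is familiar from signal detection (Ingster and Suslina, 2003).

Koltchinskii and Zhilova (2021) find sharp smoothness thresholds for estimating functionals of $\theta$. Their threshold lower bound exhibits a hard functional in a Hölder class, whereas ours holds for each polynomial. Moment-matching priors (Lepski et al., 1999; Cai and Low, 2011) treat sums of one-dimensional functions. We know of no earlier bound with the sharp exponent for arbitrary polynomials of degree $k\ge3$.

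**Tools.** We borrow the Hubbard–Stratonovich identity $\mathbb Ee^{z\cdot\xi}=e^{\|\xi\|^2/2}$ and iterated matrix Khintchine bounds (Haagerup and Pisier, 1993; Bandeira et al., 2025). Splitting a polynomial into products and a spectrally flat part follows De and Servedio (2014). Our auxiliary Lemma 3 is a weak relative of the simultaneous smoothing problem of Drescher and Fawzi (2013). The exponent $1-1/k$ also occurs for Forrelation (Aaronson and Ambainis, 2015), where Bansal and Sinha (2021) use Gaussian integration by parts in a related way.

## 3 Problem Formulation

### 3.1 Setup

Let $X_0$ be the root cause and $X_1,\dots,X_n$ its descendants in topological order, with target $X_n$. The true SCM $\mathcal S$ has equations
$$X_i=f_i(\mathrm{Pa}_i)+\epsilon_i,\qquad \epsilon\sim\mathcal N(0,I_n).$$
The fitted SCM $\widehat{\mathcal S}$ has the same graph and mechanisms $\hat f_i$. We condition throughout on the other nodes and on the fix value $x_0^{\rm fix}$.

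Let $h(\epsilon)$ be the target value obtained by running $\widehat{\mathcal S}$ from $x_0^{\rm fix}$ with noise $\epsilon$. It equals the true counterfactual whenever the fit is exact along the repaired trajectory. Taking it as the estimand removes the in-distribution error that both methods share. The lower bound also allows $h$ to be an anomaly score or the indicator of the fix condition.

We observe one sample $x$, generated by $\mathcal S$ from an anomalous value $x_0$. Its residuals are
$$y_i=x_i-\hat f_i(\mathrm{pa}_i)=\epsilon_i+\theta_i,\qquad \theta_i=(f_i-\hat f_i)(\mathrm{pa}_i).$$
The counterfactual estimate is $h(y)$. The interventional estimate, averaged over its draws, is $\mathbb Eh$. Its mean squared error is $\operatorname{Var}h$.

### 3.2 Criterion for Comparing Estimators

**Definition 1.** The *extrapolation error* of the fit is $\operatorname{err}(\mathcal S)=\frac1n\sum_{i=1}^n\|f_i-\hat f_i\|_\infty^2$. For $\gamma>0$, the *minimax risk* is
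$$R_\gamma(\widehat{\mathcal S})=\inf_\psi\ \sup_{\operatorname{err}(\mathcal S)\le n^{-\gamma}}\ \sup_{x_0}\ \mathbb E\big(\psi(x)-h(\epsilon)\big)^2 .$$
The estimator $\psi$ may depend on $\widehat{\mathcal S}$ and $\gamma$.

## 4 Interventions vs. Arbitrary Estimators

Write $h=\mathbb Eh+\sum_{j\ge1}h_j$ for the decomposition by Hermite degree. Then
$$\operatorname{Var}h=\sum_j\mathbb Eh_j^2\ \le\ \sum_j j\,\mathbb Eh_j^2=\mathbb E\|\nabla h\|^2 .$$

**Theorem 1.** Fix an integer $k\ge1$ and $0<\gamma<1/k$. There are $c,C>0$, depending only on $k$ and $\gamma$, such that every fitted SCM of Section 3 with $\mathbb Eh^2<\infty$ satisfies
$$R_\gamma(\widehat{\mathcal S})\ \ge\ \sum_{j=1}^k\mathbb Eh_j^2-Cn^{-c}\operatorname{Var}h .$$

*Proof sketch.* The correlation between an estimator and a polynomial of the noise is a differential operator applied to the estimator's mean. We construct a path of priors on $\theta$ whose derivative is a large multiple of that operator. The mean of a bounded estimator changes only by a constant along the path, so the average correlation is small.

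**Remark.** If $h$ has degree at most $k$, the interventional mean is asymptotically minimax, including the constant. The next result shows that the range of $\gamma$ cannot be extended past $1/k$.

**Theorem 2.** Fix $k\ge1$ and $\gamma>1/k$. For every large $n$ there is a fitted SCM with $h$ of degree $k$ and $\mathbb E\|\nabla h\|^2=(k+o(1))\operatorname{Var}h$, on which the counterfactual estimate $h(y)$ has worst-case risk $o(\operatorname{Var}h)$.

*Proof sketch.* The target applies a multilinear form with random signs to its parents. No short vector of errors aligns with such a form.

**Corollary 3.** If $\gamma>0$ and $1/\gamma$ is not an integer, then
$$\lim_{n\to\infty}\ \sup_{\widehat{\mathcal S}}\ \frac{\operatorname{Var}h-R_\gamma(\widehat{\mathcal S})}{\mathbb E\|\nabla h\|^2}=\frac1{\lceil1/\gamma\rceil}.$$
The supremum is over the fitted SCMs of Section 3 with $0<\mathbb E\|\nabla h\|^2<\infty$.

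Training data do not remove the lower bound when anomalies are sufficiently rare. We use the root cause distribution of Nagalapatti et al. It draws the other noise variables as usual, then draws the noise of $X_0$ conditionally on anomalies at $X_0$ and $X_n$. We take these to be $|x_0|>\tau_0$ and $|x_n|>\tau_n$.

**Proposition 4.** In Theorem 1, suppose also that:

- the $\hat f_i$ are $K$-Lipschitz;
- the noise of $X_0$ has unbounded support;
- in the noiseless fitted SCM, every $|x_i|\to\infty$ as $|x_0|\to\infty$.

Fix $N$, $\tau_n$ and $\eta>0$, and let $\tau_0$ be large enough. Consider any estimator that sees $N$ training samples and one sample from the root cause distribution. There is an $\mathcal S$ with $\operatorname{err}(\mathcal S)\le n^{-\gamma}$ on which its mean squared error for the *true* counterfactual is at least the bound of Theorem 1 minus $\eta$. The mechanisms of $\mathcal S$ are $(K+\eta)$-Lipschitz and equal the fitted ones on the ball of radius $1/\eta$.

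All proofs are in Appendix B.

## 5 Our Approach: Priors That Imitate Differential Operators

The usual isotropic prior $\theta\sim\mathcal N(0,n^{-\gamma}I)$ does not work. It leaves a fraction $(1+n^{-\gamma})^{-j}\to1$ of the variance of $h_j$ predictable. We therefore tailor the prior to $h$.

For a tensor $Q$, write $Q(\nabla)=\sum Q_{i_1\dots i_k}\partial_{i_1}\cdots\partial_{i_k}$. We seek short random vectors $\Theta(t)$ such that, for smooth $F$,
$$\frac{d}{dt}\,\mathbb EF(\Theta(t))\approx\mathbb E\,Q(\nabla)F(\Theta(t)),\qquad |t|\le1 .$$
For a symmetric matrix $Q$, the family $\mathcal N(0,2|Q|+2tQ)$ does this exactly, with mean squared length at most $4\sqrt n\,\|Q\|_{\rm F}$. Higher orders need three steps.

**Step 1: Flat tensors.** Suppose every flattening of $Q$ has small operator norm. Contracting one leg with a Gaussian vector lowers the order and creates an unwanted quadratic term. We cancel that term recursively (Lemma 1).

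**Step 2: Composition.** Operators that have already been imitated can replace the partial derivatives in Step 1 (Lemma 2).

**Step 3: Decomposition.** Every tensor of the permitted norm is a short sum of flat polynomials in operators of lower order (Lemmas 3 and 4). Tracking the norms gives the exponent $1-1/k$.

## 6 Examples

**Chains.** On a $K$-Lipschitz chain, $\operatorname{Var}h\le\mathbb E\|\nabla h\|^2\le\sum_iK^{2(n-i)}$. For the averaged interventional estimate, the noise term $\sum_iK^{n-i}$ of Nagalapatti et al. therefore improves to $(\sum_iK^{2(n-i)})^{1/2}$. The chain $\hat f_i(x)=Kx$ attains this variance. By Theorem 1, for any $\gamma<1$, no estimator improves on it by a constant factor in root mean square as $n\to\infty$.

**The noise law matters.** Take the identity chain with noise uniform on $[-\frac12,\frac12)$, and reduce each residual $y_i$ modulo one into this interval. Given the past, the result differs from $\epsilon_i$ by a variable with mean zero and variance at most $|\theta_i|$, as in dithering (Schuchman, 1964). Replaying the reduced residuals has risk at most $n^{1-\gamma/2}=o(\operatorname{Var}h)$ for every $\gamma>0$. So Theorem 1 cannot hold for all noise laws.

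## 7 Limitations and Conclusion

**Limitations.** (1) We treat Gaussian additive noise, squared loss and a single anomalous sample. (2) The boundary values $\gamma=1/k$ remain open, and we make no attempt to control the dependence of constants on $k$. (3) Corollary 3 measures gain relative to $\mathbb E\|\nabla h\|^2$. Relative to $\operatorname{Var}h$, some targets of high degree allow full gain, by Theorem 2.

**Conclusion.** In this setting, the noise floor of in-distribution interventions persists even when the average extrapolation error vanishes. While that error is polynomially larger than $n^{-1/k}$, every estimator must pay for all components of degree at most $k$, on every model.

## Appendix A: Preliminaries

**Asymptotics.** All spaces have dimension $n^{O(1)}$, and $n$ is large. Constants may depend on fixed orders and exponents, but never on the tensors or test functions. The notation $\tilde O$ hides powers of $\log n$. *Negligible* means $n^{-\omega(1)}$. A probability is *overwhelming* if its complement is negligible.

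A random map is *tame* if it is a polynomial of bounded degree in its argument and in $n^{O(1)}$ auxiliary independent standard Gaussians, with coefficients of size $n^{O(1)}$. At the arguments we use, a tame map and its derivatives have moments $n^{O(1)}$. By Cauchy–Schwarz, events of negligible probability thus contribute negligibly to the expectations below. Tameness also justifies differentiating under expectations.

**Tensors.** The norm $\|T\|$ is the Euclidean norm of the entries. Splitting the legs into two nonempty sets $I,I'$ gives a matrix, the *flattening* $(I\,|\,I')$. Let $|T|_\flat$ be the largest operator norm of a flattening. Write $T_i$ for the slices along the first leg, and $T(z)=\sum_iz_iT_i$ for contraction of that leg with a vector $z$.

For smooth $F$, put $\|F\|_{(r)}=\max_{0\le m\le r}\sup_x\|\nabla^mF(x)\|$. This norm is translation invariant. If $S$ has order $m$, then $\|S(\nabla)F\|_{(r)}\le\|S\|\,\|F\|_{(r+m)}$.

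**Gaussian facts.** Let $z$ be standard Gaussian.

**(F1)** (Tropp, 2012.) For $p\times q$ matrices $M_i$, let $v=\max(\|\sum M_iM_i^\top\|_{\rm op},\|\sum M_i^\top M_i\|_{\rm op})$. Then
$$\Pr\Big(\big\|\textstyle\sum z_iM_i\big\|_{\rm op}\ge t\Big)\le(p+q)e^{-t^2/(2v)}.$$
Suppose we contract a leg $l$ of a tensor with $z$. It follows that, with overwhelming probability, the flattening $(I\,|\,I')$ of the result has operator norm at most $\log n$ times the larger of those of $(Il\,|\,I')$ and $(I\,|\,I'l)$.

**(F2)** (Anderson, 1955.) If $\mathcal C$ is symmetric and convex, and $M$ is square with $\|M\|_{\rm op}\le1$, then $\Pr(Mz\in\mathcal C)\ge\Pr(z\in\mathcal C)$.

**(F3)** (See Janson, 1997.) If $|\psi|\le1$ and $G(x)=\mathbb E\psi(x+z)$, then $\partial^\nu G(x)=\mathbb E[H_\nu(z)\psi(x+z)]$, where $H_\nu$ is the Hermite polynomial. Hence $\|G\|_{(r)}\le\sqrt{r!}$. For a centered polynomial $P$ of degree at most $k$, there are tensors $Q_j$ of order $j$ with $\sum_jj!\|Q_j\|^2=\mathbb EP^2$ such that, for all such $\psi$,
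$$\mathbb E[P(z)\psi(x+z)]=\sum_{j=1}^kQ_j(\nabla)G(x).$$
Moreover, $\|P\|_{L^4}\le3^{k/2}\|P\|_{L^2}$.

## Appendix B: Proofs

Fix $\gamma<\gamma'<1/k$ and set
$$\rho=n^{-\gamma'},\qquad\kappa=\frac{1-k\gamma'}{k+1},\qquad\delta=n^{-\kappa},\qquad\beta_a=\rho^a\delta^{a-1}.$$
Then $\beta_{a+a'}=\delta\beta_a\beta_{a'}$, and $n\beta_a\ge n^{2\kappa}$ for $a\le k$.

**Definition 2.** Let $D=(D_1,\dots,D_p)$ be a list of constant-coefficient differential operators on $\mathbb R^n$. It is *realizable* if for every $A>0$ there are a tame random map $\Theta:\mathbb R^p\to\mathbb R^n$, a constant $r$, and a symmetric convex set $\mathcal C\subset\mathbb R^p$ of overwhelming Gaussian measure, such that for all $z\in\mathcal C$, all $i$ and all $F$,
$$\mathbb E\|\Theta(z)\|^2=\tilde O(\rho n),\qquad\big|\partial_{z_i}\mathbb EF(\Theta(z))-\mathbb E(D_iF)(\Theta(z))\big|=O(n^{-A})\|F\|_{(r)}.\tag{1}$$
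For a class of lists, the constants must be uniform over the class.

Entrywise sums and concatenations of $\tilde O(1)$ realizable lists are realizable. Add independent realizations, and take the intersection or the product of their sets $\mathcal C$. To verify (1), differentiate one summand at a time and condition on the others, which only translates $F$.

### B.1 Flat tensors

**Lemma 1.** Fix $m\ge2$ and $b,A>0$, and let $q\le n^2$. There are a tame random map $Z$ from order-$m$ tensors on $\mathbb R^q$ to $\mathbb R^q$, and constant integers $r,C$, such that the following hold whenever $|T|_\flat,|S|_\flat\le n^{-b}$.

(a) With $\partial_S$ denoting the derivative in $T$ in direction $S$,
$$\big|\partial_S\mathbb EF(Z(T))-\mathbb E\,S(\nabla)F(Z(T))\big|=O(n^{-A})\|F\|_{(r)}.$$

(b) If a symmetric convex set $\mathcal C$ has overwhelming Gaussian measure, then $Z(T)\in C\mathcal C$ with overwhelming probability.

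*Proof.* We first show that
$$\Big|\sum_iS_i\otimes T_i\Big|_\flat\le|S|_\flat|T|_\flat.\tag{2}$$
Split the remaining legs into inputs and outputs. Some input and some output lie in different factors. Regard the shared leg as an output of the factor with that input, and as an input of the other factor. The flattening is then a composition of a flattening of $S$ and one of $T$, each tensored with an identity. This proves (2).

Put $T^\sharp=-\frac12\sum_iT_i\otimes T_i$. For a vector $T$, let $Z_j(T)=T$. For tensors of order at least two, define
$$Z_0(T)=0,\qquad Z_j(T)=z+Z_j(T(z))+Z_{j-1}(T^\sharp),$$
where $z$ is standard Gaussian and the recursive calls use fresh Gaussians. The pair (depth $j$, order) decreases lexicographically. So the recursion ends, and $Z_j$ is tame for fixed $j$.

Let $e_j(m,\lambda)$ be the supremum of the error in (a) for $Z_j$, over $|T|_\flat,|S|_\flat\le\lambda\le1$ and $\|F\|_{(r)}\le1$. Here $r=r(j,m)$ is chosen recursively, large enough for the steps below. For vectors the error is zero, with no restriction on norms.

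A flattening with one leg on a side has rank at most $q$. Therefore
$$e_0(m,\lambda)\le\sqrt q\,\lambda,\qquad\sum_i\|S_i\|\le q\lambda .$$

Let $j\ge1$ and write $Z=Z_j(T)$. Differentiate its second and third summands, conditioning on $z$ and on the other summand. This gives
$$\partial_S\mathbb EF(Z)\approx\sum_i\mathbb E\big[z_i\,S_i(\nabla)F(Z)\big]-\sum_i\mathbb E\,T_i(\nabla)S_i(\nabla)F(Z).$$
By (F1) and (2), the error is at most $e_j(m-1,\lambda\log n)+e_{j-1}(2m-2,\lambda^2)$, plus a negligible term.

Next integrate by parts in $z_i$. This differentiates the first summand, and the second summand in direction $T_i$:
$$\mathbb E\big[z_i\,S_i(\nabla)F(Z)\big]\approx\mathbb E\,\partial_iS_i(\nabla)F(Z)+\mathbb E\,T_i(\nabla)S_i(\nabla)F(Z).$$
The error is at most $\|S_i\|\,e_j(m-1,\lambda\log n)$, plus a negligible term.

On summing over $i$, the terms $T_i(\nabla)S_i(\nabla)$ cancel, and $\sum_i\partial_iS_i(\nabla)=S(\nabla)$. Hence
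$$e_j(m,\lambda)\le(1+q\lambda)\,e_j(m-1,\lambda\log n)+e_{j-1}(2m-2,\lambda^2)+n^{-\omega(1)}.$$

Unroll this inequality from $\lambda=n^{-b}$. There are boundedly many branches. After $i$ decreases in depth, the order is at most $2^im$ and $\lambda=\tilde O(n^{-2^ib})$. At that depth a branch collects at most $2^im$ factors $1+q\lambda$, and these are $O(1)$ once $2^ib>2$.

The product of all factors on a branch is therefore $\tilde O(n^{C_0})$, where $C_0$ depends on $m$ and $b$ but **not on $j$**. Thus
$$e_j(m,n^{-b})=\tilde O\big(n^{C_0+1-2^jb}\big),$$
and a large constant $j$ gives (a).

For (b), expand $Z_j(T)$ into boundedly many summands. Each is a standard Gaussian $z$, or has the form $Mz$ with $M$ independent of $z$. By (F1) and (2), $\|M\|_{\rm op}\le1$ with overwhelming probability. By (F2), each summand lies in $\mathcal C$ with overwhelming probability. ∎

### B.2 Composition

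View a list $T_1,\dots,T_p$ of order-$m$ tensors as one tensor $T$, with an index leg $0$ and legs $1,\dots,m$. A *cut* is a nonempty proper subset $J$ of $\{1,\dots,m\}$. Let $\|T\|_J$ be the operator norm of the flattening with $J$ on one side and all other legs, including $0$, on the other. For a list $D$ of operators, $T_l(D)$ denotes $T_l(\nabla)$ with each $\partial_i$ replaced by $D_i$.

**Lemma 2.** Let $D$ be a realizable list of $q\le n^2$ operators of bounded order, with coefficients $n^{O(1)}$. Fix $m\ge2$ and $b>0$. If a list $T$ of order-$m$ tensors on $\mathbb R^q$ has $\|T\|_J\le n^{-2b}$ for every cut, then $(T_1(D),\dots,T_p(D))$ is realizable.

*Proof.* Given $A$, take $Z$ and $C$ from Lemma 1. Realize $D$ by $(\Theta,\mathcal C)$ with an accuracy exponent $A'$ to be chosen. Replace $\Theta(z)$ by the sum of $C+1$ independent copies evaluated at $z/(C+1)$. Then (1) holds on $(C+1)\mathcal C$.

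With a fresh standard Gaussian $\zeta$, define
$$\Theta'(w)=\Theta\big(Z(T(w))+\zeta\big),\qquad\mathcal C'=\{w:|T(w)|_\flat\le n^{-b}\}.$$
The map is tame. The set is symmetric and convex, and has overwhelming measure by (F1).

Fix $w\in\mathcal C'$ and write $Z=Z(T(w))$. By Lemma 1(b), $Z+\zeta\in(C+1)\mathcal C$ with overwhelming probability. This gives the length bound in (1).

For an operator $\mathcal L$, put $G_{\mathcal L}(z)=\mathbb E(\mathcal LF)(\Theta(z))$ and $\bar G_{\mathcal L}(x)=\mathbb EG_{\mathcal L}(x+\zeta)$. Then $\mathbb EF(\Theta'(w))=\mathbb E\bar G_1(Z)$. By (F3), every fixed norm $\|\bar G_1\|_{(r)}$ is $O(\|F\|_{(0)})$. Lemma 1(a), with $S=T_l$, gives
$$\partial_{w_l}\mathbb EF(\Theta'(w))=\mathbb E\,T_l(\nabla)\bar G_1(Z)+O(n^{-A})\|F\|_{(0)}.$$

For any multi-index $\nu$ of bounded order, (1) gives
$$\begin{aligned}\mathbb E\,\partial^\nu\partial_i\bar G_{\mathcal L}(Z)&=\mathbb E\big[H_\nu(\zeta)\,\partial_iG_{\mathcal L}(Z+\zeta)\big]\\&=\mathbb E\,\partial^\nu\bar G_{D_i\mathcal L}(Z)+O(n^{-A'})\|\mathcal LF\|_{(r')}\end{aligned}$$
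for a constant $r'$.

Apply this $m$ times to each monomial of $T_l(\nabla)$. It turns $\mathbb E\,T_l(\nabla)\bar G_1(Z)$ into $\mathbb E(T_l(D)F)(\Theta'(w))$, with error $O(n^{C_1-A'})\|F\|_{(r'')}$. The exponent $C_1$ depends only on $m$ and on the bounds for the orders and coefficients of $D$. Take $A'=A+C_1$. ∎

### B.3 Decomposition

**Lemma 3.** Let $T$ have legs $0,\dots,m$. Suppose that for each cut $J$, $T$ is within distance $\Delta$ of some tensor with $\|\cdot\|_J\le\lambda$. Then there is a single $T'$ with
$$\max_J\|T'\|_J=\tilde O(\lambda),\qquad\|T-T'\|\le C_m\Delta+o(1)\|T\|,$$
where $C_m\ge1$ depends only on $m$.

*Proof.* We induct on $m$. For $m=1$ there are no cuts.

For $m\ge2$, call a split *separating* if it puts legs $m-1$ and $m$ on opposite sides. Fuse these two legs and apply the inductive hypothesis. This gives $W$ with $\|W\|_J=\tilde O(\lambda)$ for all non-separating cuts, and $\|T-W\|=O(\Delta)+o(\|T\|)$.

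Contract legs $0,\dots,m-2$ of $W$ with independent standard Gaussians $g_0,\dots,g_{m-2}$, obtaining a matrix $M(g)$. Let $\Pi$ be the Euclidean projection onto the matrices of operator norm at most $\lambda'=(2\log n)^{m-1}\lambda$. That set is convex, so $\Pi$ is 1-Lipschitz. Define
$$T'=\mathbb E\big[g_0\otimes\dots\otimes g_{m-2}\otimes\Pi M(g)\big].$$

*Distance.* Consider any tensor $Y$ with leg sets $I,I'$ and one further leg $l$. Suppose its flattenings $(I\,|\,I'l)$ and $(I'\,|\,Il)$ are within distances $\eta_1,\eta_2$ of the operator-norm ball of radius $\mu$.

On the legs $I$, project away the singular directions of the first flattening with singular value above $2\mu$. Do the same on $I'$ for the second flattening. The projections act on disjoint legs, so both flattenings of the result $Y'$ have operator norm at most $2\mu$. Since $\sigma\le2(\sigma-\mu)$ for $\sigma>2\mu$, we have $\|Y-Y'\|\le2\eta_1+2\eta_2$.

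Gaussian contraction preserves squared norms in expectation. By (F1) applied to $Y'$, contracting leg $l$ of $Y$ gives a matrix whose mean squared distance from the ball of radius $2\mu\log n$ is $O(\eta_1^2+\eta_2^2)+o(\|Y\|^2)$.

Apply this to $W$ one leg at a time, conditionally on the earlier contractions, for every separating split. We obtain
$$\mathbb E\|M-\Pi M\|^2=O(\Delta^2)+o(\|T\|^2).$$
Since $W=\mathbb E[g_0\otimes\dots\otimes g_{m-2}\otimes M(g)]$, Bessel's inequality gives the same bound for $\|W-T'\|^2$.

*Separating cuts.* Let $u,v$ be unit tensors on the two sides, and let $u(g),v(g)$ be their contractions with the relevant Gaussians. These are independent, and each has mean squared norm one. Hence
$$|\langle T',u\otimes v\rangle|=|\mathbb E\,u(g)^\top(\Pi M)\,v(g)|\le\lambda'.$$

*Non-separating cuts.* Let $u$ be on the side that contains neither $m-1$ nor $m$. This side contains a leg $l\ge1$. Write the scalar $u(g)$ as $\langle g_l,u'(g)\rangle$, where $u'$ does not depend on $g_l$.

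Let $B$ be the operator norm of the linear map $g_l\mapsto M(g)$, with the other Gaussians held fixed. Every flattening of $W$ that has $l$ on one side and both $m-1,m$ on the other is a non-separating cut. Repeated use of (F1) therefore gives $\mathbb EB^2=\tilde O(\lambda^2)$.

Integrate by parts in $g_l$, and use the Lipschitz property of $\Pi$ and the independence of $u'(g)$ and $v(g)$:
$$\begin{aligned}|\langle T',u\otimes v\rangle|&=\big|\mathbb E\langle g_l,u'(g)\rangle\langle\Pi M,v(g)\rangle\big|\\&\le\mathbb E\big[\|u'(g)\|\,\|v(g)\|\,B\big]\le(\mathbb EB^2)^{1/2}=\tilde O(\lambda).\qquad∎\end{aligned}$$

**Lemma 4.** Let $1\le a\le k$ and $p\le n$. If $U_1,\dots,U_p$ are order-$a$ tensors on $\mathbb R^n$ with $\sum_l\|U_l\|^2\le n\beta_a$, then $(U_1(\nabla),\dots,U_p(\nabla))$ is realizable.

*Proof.* We induct on $a$. For $a=1$, take $\Theta(z)=\sum_lz_lU_l$ and $\mathcal C=\{z:\|\Theta(z)\|\le\sqrt{\rho n}\log n\}$. The derivative identity is exact, and $\mathcal C$ has overwhelming measure by (F1).

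Let $a\ge2$. A *state of level $t$* consists of a partition of the $a$ legs into $m\ge2$ groups of sizes $a_1,\dots,a_m$, a subspace $V_i$ of the tensors on each group, and numbers $\alpha_i$ with
$$\alpha_i\ge\beta_{a_i},\qquad\alpha_i\dim V_i\le n\beta_{a_i},\qquad\prod_i\alpha_i\ge\rho^a\delta^{-t/2}.$$
We claim that, for every state, each $U\in\mathbb R^p\otimes V_1\otimes\dots\otimes V_m$ with $\|U\|^2\le n\beta_a$ is realizable. The lemma is the level-zero case with singleton groups, $V_i=\mathbb R^n$ and $\alpha_i=\rho$.

In any state, $\dim V_i\le n$ and $a_i<a$. By induction on $a$, an orthonormal basis of $V_i$ scaled by $\sqrt{\alpha_i}$ is realizable. Concatenate these lists into $D$.

Let $T=U/\sqrt{\prod_i\alpha_i}$, written in the orthonormal bases. After padding with zeros, which changes no norm,
$$U_l(\nabla)=T_l(D),\qquad\|T\|^2\le n\delta^{t/2}.$$
Put $\lambda=\delta^{1/4}$. Lemma 2, with $b=\kappa/10$, applies whenever all cut norms are $\tilde O(\lambda)$, and in particular when $\|T\|\le\lambda$. This proves the claim for $t\ge1+2/\kappa$. We treat the boundedly many lower levels by downward induction.

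For a cut $J$, let $T^J$ be the part of the singular value decomposition of that flattening with singular values above $\lambda$. Its rank is at most $\|T\|^2/\lambda^2$.

Merge the groups in $J$ into one group of size $a_J$. Give it the span $V$ of these singular vectors and the number $\alpha=\delta^{-1/2}\prod_{i\in J}\alpha_i$. At least two groups remain. Also $\alpha\ge\beta_{a_J}$, and
$$\alpha\dim V\le\frac{\|U\|^2}{\delta\prod_{i\notin J}\alpha_i}\le\frac{n\beta_a}{\delta\,\beta_{a-a_J}}=n\beta_{a_J}.$$
This is a state of level $t+1$. It contains the part of $U$ corresponding to $T^J$, whose norm is at most $\|U\|$. Hence $T^J(D)$ is realizable.

There are now two cases.

- Some cut has $\|T^J\|\ge\|T\|/(4C_m)$. Subtract $T^J$. It is an orthogonal projection of $T$, so the norm falls by a constant factor.
- No cut does. Since $\|T-T^J\|_J\le\lambda$, Lemma 3 applies with $\Delta=\|T\|/(4C_m)$. It gives $T'$ with $\|T-T'\|\le\|T\|/2$, and $T'(D)$ is realizable by Lemma 2. Subtract $T'$.

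In both cases the remainder belongs to the same state, so we can repeat. After $O(\log n)$ rounds its norm is at most $\lambda$. Thus $U$ is a sum of $O(\log n)$ realizable lists. ∎

### B.4 Proof of Theorem 1

Let $P=h_1+\dots+h_k$. We may assume $P\ne0$ and normalize so that $\mathbb Eh=0$ and $\mathbb EP^2=1$. Small $n$ is covered by enlarging $C$.

The tensors $Q_j$ of (F3) have norm at most one, and $n^{2\kappa}\le n\beta_j$. By Lemma 4, the one-element list
$$D=n^\kappa\sum_{j=1}^kQ_j(\nabla)$$
is realizable. Take a realization with $A=1$. Its set $\mathcal C$ is a symmetric interval of overwhelming measure, so it contains $[-1,1]$.

Let $t$ be uniform on $[-1,1]$ and $\theta'=\Theta(t)$, independent of $\epsilon$. For $|\psi|\le1$ and $G(x)=\mathbb E\psi(x+\epsilon)$, (F3) and (1) give
$$\begin{aligned}n^\kappa\,\mathbb E\big[P(\epsilon)\psi(\epsilon+\theta')\big]&=\frac12\int_{-1}^1\mathbb E\,DG(\Theta(t))\,dt\\&=\frac{\mathbb EG(\Theta(1))-\mathbb EG(\Theta(-1))}2+O(n^{-1})=O(1).\end{aligned}$$

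Set $\theta=\theta'$ if $\|\theta'\|^2\le n^{1-\gamma}$, and $\theta=0$ otherwise. By Markov's inequality, $\Pr(\theta\ne\theta')=\tilde O(n^{\gamma-\gamma'})$.

Let $y=\epsilon+\theta$ and $\bar P=\mathbb E[P\mid y]$. Taking $\psi=\operatorname{sign}\bar P$ gives $\|\bar P\|_{L^1}=O(n^{-3c})$ for some $c>0$. By Hölder's inequality and (F3),
$$\|\bar P\|_{L^2}\le\|\bar P\|_{L^1}^{1/3}\|P\|_{L^4}^{2/3}=O(n^{-c}).$$

Now draw the true SCM as $f_i=\hat f_i+\theta_i$. It always satisfies $\operatorname{err}(\mathcal S)\le n^{-\gamma}$. For fixed $x_0$, the sample $x$ is a function of $y$. With $\bar h=\mathbb E[h\mid y]$,
$$\begin{aligned}R_\gamma\ge\mathbb E(h-\bar h)^2&\ge2\,\mathbb E[(h-\bar h)P]-\mathbb EP^2\\&=1-2\,\mathbb E[\bar h\bar P]\ \ge\ 1-O(n^{-c})\operatorname{Var}h.\end{aligned}\tag{3}$$
The last step uses $\|\bar h\|_{L^2}\le\sqrt{\operatorname{Var}h}$ and $\operatorname{Var}h\ge1$. ∎

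### B.5 Proof of Theorem 2

Let $s=\lfloor(n-1)/k\rfloor$. Let $Q$ be a $k$-linear form on $k$ disjoint blocks of $s$ coordinates among the first $n-1$, with coefficients $\pm s^{-k/2}$. The fitted SCM is
$$X_i=X_0+\epsilon_i\quad(i<n),\qquad X_n=X_0+n\,Q\big((X_i-X_0)_{i<n}\big)+\epsilon_n .$$
Then $h=x_0^{\rm fix}+nQ(\epsilon)+\epsilon_n$. Hence $\operatorname{Var}h=n^2+1$ and $\mathbb E\|\nabla h\|^2=kn^2+1$.

Choose the signs independently and uniformly. The inner product of $Q$ with a fixed unit tensor is sub-Gaussian with variance proxy $s^{-k}$. For each nonempty $J\subseteq\{1,\dots,k\}$, take $1/(2k)$-nets of the unit spheres of the blocks in $J$, and of the unit sphere of tensors on the remaining blocks. Their product has $\exp O(s+s^{k-|J|})$ points. A union bound gives signs such that, for all $J$ and all unit vectors $u_l$,
$$\big\|Q\big((u_l)_{l\in J},\cdot\big)\big\|^2=O\big(s^{1-k}+s^{-|J|}\big).$$

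For $i<n$, the error $\theta_i$ depends only on $x_0$. Also $\|\theta\|^2\le n^{1-\gamma}$. Expanding by multilinearity into orthogonal terms, with $\theta$ inserted in the blocks $J$,
$$\mathbb E\big(Q(\epsilon+\theta)-Q(\epsilon)\big)^2=\sum_{J\ne\emptyset}\|Q(\theta_J,\cdot)\|^2=O\big(n^{-\gamma}+n^{1-k\gamma}\big)=o(1).$$
Finally, $\theta_n^2\le n$. So $h(y)$ has risk $o(n^2)$, uniformly in $\mathcal S$ and $x_0$. ∎

### B.6 Proof of Corollary 3

Let $d=\lceil1/\gamma\rceil$. If $d\ge2$, then $\gamma<1/(d-1)$. Theorem 1 gives, uniformly over models,
$$\operatorname{Var}h-R_\gamma\le\sum_{j\ge d}\mathbb Eh_j^2+o(1)\operatorname{Var}h\le\Big(\frac1d+o(1)\Big)\mathbb E\|\nabla h\|^2.$$
For $d=1$, the same bound follows from $R_\gamma\ge0$.

Since $1/\gamma$ is not an integer, $\gamma>1/d$. Theorem 2 with $k=d$ attains the bound. ∎

### B.7 Proof of Proposition 4

Here $n$ is fixed. Draw $\theta$ from the prior of Section B.4 and set
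$$f_i=\hat f_i+\theta_i\chi,\qquad\chi(u)=\min\{1,(\|u\|/L-1)_+\}.$$
For large $L$, these mechanisms have all the stated properties.

Couple the true and fitted models through their noise. As $L\to\infty$, with probability tending to one, the $N$ training samples and the repaired trajectory of the fitted model stay in the ball of radius $L$. On this event they coincide with those of the true model. In particular, the true counterfactual equals $h(\epsilon)$.

By the Lipschitz property, the true anomalous trajectory stays within $O(1+\|\epsilon\|)$ of the noiseless fitted one, uniformly in $x_0$ and $\theta$. Fix $L$ and let $\tau_0\to\infty$. With probability tending to one over $\epsilon$, every $|x_0|>\tau_0$ makes all $|x_i|$ exceed $\max(2L,\tau_n)$.

For these $\epsilon$, the residuals equal $y=\epsilon+\theta$, and conditioning on an anomaly at the target has no further effect. So $x_0$ can be coupled to equal an independent draw from its usual law given $|x_0|>\tau_0$.

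Outside an event of arbitrarily small probability $\pi$, the estimator therefore sees only $y$ and independent randomness, and its estimand is $h(\epsilon)$. Let $h^H$ denote $h$ clipped to $[-H,H]$. Clipping both the estimate and the estimand cannot increase the loss, so the Bayes risk is at least
$$\mathbb E\operatorname{Var}(h^H\mid y)-4H^2\pi .$$
Since $h^H\to h$ in $L^2$, the first term tends to $\mathbb E(h-\bar h)^2$, which is bounded below in (3). Choose $H$, then $L$, then $\tau_0$ large enough. ∎
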